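\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmaj}{b_{\mathrm{maj}}}
\newcommand{\Rmaj}{R_{\mathrm{maj}}}

\title{A Barrier Argument for Broadcasting\\ on Random Recursive Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bit spreads from the root of a growing random tree and is flipped on each edge with probability $q$. For very simple increasing and shape exchangeable trees, Althaus, Hartung and Steiner proved that a majority vote recovers the root bit with asymptotic error probability $O(\sqrt q)$, and that it does no better than a coin toss once $q$ reaches an explicit threshold. We give short, self-contained proofs of both theorems. For the error bound, we use a union bound to keep the expected color of the next parent above the curve $n^{-1/4}$. This needs no moment computation and no limit theorem, and it yields more: with probability at least $1-cq$, for an absolute constant $c$, the majority is correct at all times.
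\end{abstract}

\section{Introduction}

When a network grows by attaching newcomers to existing members, information is often passed along the same edges, with occasional errors. One would like to know how much of the original information is still visible once the network is large. In the broadcasting problem, the network is a random tree and the information is one of two colors. Every vertex copies the color of its parent, making a mistake with probability $q$. An observer who does not know where the root is must guess its color, and the most obvious guess is the color that occurs more often.

Althaus, Hartung and Steiner~\cite{AHS} analysed this guess on two families of trees. The purpose of this article is to prove their results more simply. We first recall the model, writing $\deg_n(v)$ for the degree of a vertex $v$ at time $n$ and $\deg^+_n(v)$ for its number of children.

\begin{definition}[Tree Models]
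Let $T_1$ consist of the root $1$. To obtain $T_{n+1}$, join vertex $n+1$ to a parent $v\in T_n$, drawn with probability proportional to its weight. The weight of $v$ is
\begin{itemize}
\item $\alpha\deg_n^+(v)+1$ in a \emph{very simple increasing tree}, where $\alpha\ge0$ or $\alpha=-1/d$ for an integer $d\ge2$;
\item $\alpha\deg_n(v)+1$ in a \emph{shape exchangeable tree}, where $\alpha\ge0$ or $\alpha=-1/d$ for an integer $d\ge3$.
\end{itemize}
\end{definition}

The cases $\alpha=0$, $\alpha>0$ and $\alpha<0$ give uniform attachment, preferential attachment and trees of bounded degree.

\begin{definition}[Broadcasting Process]
Let $q\in[0,1]$. Independently of the trees, take a uniform root color $B_1\in\{-1,1\}$ and signs $\eps_1,\eps_2,\dots$ with $\P(\eps_n=-1)=q$, all mutually independent. Vertex $n+1$ receives the color $B_{n+1}=P_n\eps_n$, where $P_n$ is the color of its parent. We say that step $n$ is a \emph{flip} if $\eps_n=-1$.
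\end{definition}

\begin{definition}[Majority Estimator]
The estimator $\bmaj(N,q)$ is the sign of the color difference $S_N=B_1+\dots+B_N$, with ties decided by a fair coin. Its error probabilities are
\[
\Rmaj(N,q)=\P\big(\bmaj(N,q)\ne B_1\big),\qquad \Rmaj(q)=\limsup_{N\to\infty}\Rmaj(N,q).
\]
\end{definition}

By symmetry, we assume from now on that $B_1=1$. Thus
\begin{equation}\label{eq:R}
\Rmaj(N,q)=\P(S_N<0)+\tfrac12\P(S_N=0).
\end{equation}

\paragraph{Related results}
The problem is due to Addario-Berry, Devroye, Lugosi and Velona~\cite{ADLV}. They proved $\Rmaj(q)=O(q)$ for very simple increasing trees with $\alpha\ge0$ by cutting the tree into monochromatic pieces and estimating the moments of their sizes. In~\cite{AHS}, the bound $\Rmaj(q)\le c_\alpha\sqrt q$ is obtained for all the models above from a supermartingale of Menshikov--Volkov type. The impossibility result for large $q$ is deduced there from Janson's limit theorems for P\'olya urns~\cite{Jan04}; see also~\cite{DHW}.

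The simplest earlier proof of the error bound that we know is that of Kardas, Shneer and Wachtel~\cite{KSW}, which gives a bound linear in $q$ for a family of trees containing both models. They normalise a weighted color difference to a martingale, prove that it converges in $L^2$, and compute the variance of the limit using Gamma and Beta functions. They then pass to $S_N$ through a central limit theorem for a second martingale and apply Chebyshev's inequality. Martingales of this kind are familiar from the Elephant Random Walk~\cite{Ber,Lau}. Majority voting on recursive DAGs is studied by Briend, Devroye and Lugosi~\cite{BDL}.

\paragraph{Outline of the article}
Section~\ref{sec:results} states the two theorems, compares our proofs with earlier ones and sets up the random walk on which they rest. The theorems are proved in Sections~\ref{sec:imp} and~\ref{sec:bound}, which are independent of each other.

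\section{Results and preliminaries}\label{sec:results}

\subsection{Main results}

\begin{theorem}\label{thm:imp}
Set
\[
f(\alpha)=\begin{cases}\frac{\alpha+1}{4}&\text{for very simple increasing trees,}\\[2pt]
\frac{2\alpha+1}{4(\alpha+1)}&\text{for shape exchangeable trees.}\end{cases}
\]
If $f(\alpha)\le q\le1$, then $\Rmaj(N,q)\to\frac12$ as $N\to\infty$. In particular, $\Rmaj(q)=\frac12$.
\end{theorem}

\begin{theorem}\label{thm:bound}
There is an absolute constant $c$ such that, in both models, for every allowed $\alpha$ and every $q\in[0,1]$,
\[
\P(S_n\le0\text{ for some }n\ge1)\le cq.
\]
In particular, $\Rmaj(q)\le\sup_N\Rmaj(N,q)\le cq\le c\sqrt q$.
\end{theorem}

\subsection{Discussion of our results}

These statements contain Theorems~2.1 and~2.2 of~\cite{AHS}. Our Theorem~\ref{thm:bound} has the linear order of~\cite{ADLV,KSW}, its constant does not depend on $\alpha$, and it controls all tree sizes simultaneously. The order $q$ cannot be improved in this form, since $\P(S_2=0)=q$. We make no attempt to keep $c$ small, and the value from our proof is enormous. For numerical bounds one should use~\cite{KSW}, where for example $\Rmaj(q)\le8q$ is shown for uniform attachment.

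The main simplification lies in the proof of Theorem~\ref{thm:bound}. Let $q$ be small, and suppose that the expected color of the next parent has been at least $k^{-1/4}$ at all times $k<n$. Then the walk has collected a drift of almost $\frac43n^{3/4}$, while it needs a height of only about $n^{3/4}$ to satisfy the same condition at time $n$. A first failure at time $n$ therefore requires a fluctuation of order $n^{3/4}$, far above the typical $\sqrt n$. It also requires a flip, which supplies the factor $q$. We never have to determine how fast the walk really grows, so the normalising products, second moments and limit variables of~\cite{KSW} do not appear.

Several ingredients have precedents. Following a weighted color difference alongside $S_n$, keeping it above a curve, and exploiting the absence of early flips are ideas from~\cite{AHS}. There the curve has order $\sqrt n$, and separate arguments are needed to reach it, to stay above it and to return to $S_N$. A constant barrier is combined with Hoeffding's inequality and a union bound in~\cite{BDL}, in a regime where the color proportions stay away from $\frac12$. Our exponential estimate is the usual proof of the Azuma--Hoeffding inequality. What we add is a barrier that sustains itself from time $1$ on, together with a union bound over the time of failure and the time of a flip.

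The proof of Theorem~\ref{thm:imp} is more conventional. We expand $S_N$ in martingale differences with deterministic coefficients, as is done for urns in~\cite{Jan20} and for walks with memory in~\cite{WY}. We then follow the classical characteristic function proof of the martingale central limit theorem~\cite[Section~35]{Bil}. Because the normalisation is never evaluated, a single argument covers $q=f(\alpha)$ and $q>f(\alpha)$, without urn theory, eigenvectors or covariance matrices. The only limit theorem we quote is L\'evy's continuity theorem.

\subsection{Color majority as a random walk with memory}

Let $s=\alpha+1$ for very simple increasing trees and $s=2\alpha+1$ for shape exchangeable trees. Then $s>0$, and we divide all weights by $s$. A new vertex now arrives with weight $1/s$ in the first model and $(\alpha+1)/s$ in the second. In both cases this equals
\[
\beta:=\frac1{4f(\alpha)}\in(0,2],
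\]
and the weight of the parent changes by $\alpha/s=1-\beta$. The total weight at time $n$ is therefore $w_n=n-1+1/s$.

\begin{definition}
Let $W_n$ be the total weight of the vertices of color $1$ in $T_n$ minus that of the vertices of color $-1$, so that $W_1=w_1$. Put
\[
X_n=\frac{W_n}{w_n}\in[-1,1],\qquad \eta_n=1-\beta+\beta\eps_n\in[-3,1],
\]
and
\[
\theta=\E\eps_n=1-2q,\qquad a=\E\eta_n=1-2\beta q.
\]
\end{definition}

Let $\cF_n$ be generated by the colored tree at time $n$. Parents are drawn in proportion to their weights, so the dynamics of both models read
\begin{equation}\label{eq:walk}
S_{n+1}-S_n=P_n\eps_n,\qquad W_{n+1}-W_n=P_n\eta_n,\qquad \E[P_n\mid\cF_n]=X_n,
\end{equation}
where $\eps_n$ is independent of $(\cF_n,P_n)$. Finally, $q\ge f(\alpha)$ is equivalent to $a\le\frac12$.

\section{Proving Theorem~\ref{thm:imp}}\label{sec:imp}

Assume $a\le\frac12$. Given $N\ge2$, define deterministic numbers backwards from $h_N=0$ by
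\[
g_n=\theta+ah_{n+1},\qquad h_n=h_{n+1}+\frac{g_n}{w_n}\qquad(1\le n<N).
\]
The variable $\gamma_n=\eps_n+h_{n+1}\eta_n$ has mean $g_n$. By~\eqref{eq:walk}, the increment of $S_n+h_nW_n$ at step $n$ is $\xi_n=P_n\gamma_n-g_nX_n$. Hence
\begin{equation}\label{eq:doob}
S_N=1+h_1w_1+\sum_{n<N}\xi_n,\qquad \E[\xi_n\mid\cF_n]=0,\qquad \E[\xi_n^2\mid\cF_n]=\E\gamma_n^2-g_n^2X_n^2.
\end{equation}
Put
\[
\sigma^2=\sum_{n<N}\E\gamma_n^2,\qquad H=1+\max_{n\le N}|h_n|.
\]
We suppress the dependence of these quantities on $N$. Note that $\sigma^2\ge\sum_{n<N}g_n^2$, that $\sigma^2\ge\E\gamma_{N-1}^2=1$, and that $|\gamma_n|\le3H$ and $|\xi_n|\le6H$.

\begin{lemma}\label{lem:small}
As $N\to\infty$,
\[
\textup{(a)}\ \ g_k/\sigma\to0\text{ for each fixed }k,\qquad
\textup{(b)}\ \ H/\sigma\to0,\qquad
\textup{(c)}\ \ \E X_N^2\to0.
\]
\end{lemma}

\begin{proof}
(a) The recursion gives $g_{j-1}=(1+a/w_j)g_j$ for $2\le j<N$. Since $2a\le1$,
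\[
\Big(1+\frac a{w_j}\Big)^2\le1+\frac1{w_j}+\frac{a^2}{w_j^2}\le\frac{w_{j+1}}{w_j}\,e^{a^2/w_j^2}.
\]
Multiplying over $k<j\le n$ and using $w_{k+1}\ge1$, we get $g_k^2\le Cw_{n+1}g_n^2$ for $k\le n<N$, where $C=\exp(a^2\sum_jw_j^{-2})<\infty$. Thus $C\sigma^2\ge g_k^2\sum_{n=k}^{N-1}1/w_{n+1}$, and this sum diverges as $N\to\infty$.

(b) For fixed $K\le N$, the Cauchy--Schwarz inequality gives
\[
\frac{\max_n|h_n|}{\sigma}\le\sum_{n<N}\frac{|g_n|}{\sigma w_n}\le\sum_{n<K}\frac{|g_n|}{\sigma w_n}+\Big(\sum_{n\ge K}w_n^{-2}\Big)^{1/2}.
\]
Letting $N\to\infty$ and then $K\to\infty$, we obtain $\max_n|h_n|/\sigma\to0$ from (a). It remains to see that $\sigma\to\infty$. If $\sigma$ were bounded along a subsequence, then $\max_n|h_n|\to0$ along it. Eventually $|\gamma_n|\ge\frac12$ would hold for all $n<N$, so that $\sigma^2\ge(N-1)/4$, a contradiction.

(c) By~\eqref{eq:walk} and $2a\le1$,
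\[
\E W_{n+1}^2=\Big(1+\frac{2a}{w_n}\Big)\E W_n^2+\E\eta_n^2\le\frac{w_{n+1}}{w_n}\,\E W_n^2+9.
\]
Dividing by $w_{n+1}$ and summing gives $w_N\E X_N^2=\E W_N^2/w_N=O(\log N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
Fix $t\in\mathbb R$, and let $\varphi_n=\E\exp(it\sum_{k<n}\xi_k/\sigma)$ and $v_n=\E\gamma_n^2/\sigma^2$. Then $\varphi_1=1$ and $\sum_{n<N}v_n=1$. We have $\E[|\xi_n|^3\mid\cF_n]\le6H\sigma^2v_n$ and $v_n\le\sqrt{v_n}\le3H/\sigma$. Expanding both exponentials and using~\eqref{eq:doob}, we find
\[
\Big|\E\big[e^{it\xi_n/\sigma}\mid\cF_n\big]-e^{-t^2v_n/2}\Big|\le C_t\Big(\frac H\sigma v_n+\frac{g_n^2}{\sigma^2}X_n^2\Big),
\]
where $C_t$ depends only on $t$. The expectation of the right-hand side bounds $|\varphi_{n+1}-e^{-t^2v_n/2}\varphi_n|$. The factors $e^{-t^2v_n/2}$ are at most $1$, so these errors add up to
\[
\big|\varphi_N-e^{-t^2/2}\big|\le C_t\Big(\frac H\sigma+\sum_{n<K}\frac{g_n^2}{\sigma^2}+\sup_{n\ge K}\E X_n^2\Big)
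\]
for any $K\le N$. By Lemma~\ref{lem:small}, the right-hand side vanishes as $N\to\infty$ and then $K\to\infty$. Also $(1+h_1w_1)/\sigma\to0$ by part (b). By L\'evy's continuity theorem, $S_N/\sigma$ converges in distribution to a standard normal variable. Hence $\P(S_N<0)\to\frac12$ and $\P(S_N=0)\to0$, and the claim follows from~\eqref{eq:R}.
\end{proof}

\section{Proving Theorem~\ref{thm:bound}}\label{sec:bound}

The case $q=0$ is trivial, and by taking $c\ge32$ we may assume $0<q\le\frac1{32}$. Then $\theta,a\in[\frac78,1]$. We split both walks into drift and noise,
\begin{equation}\label{eq:split}
S_n-S_1=\theta\sum_{j<n}X_j+M_n,\qquad W_n-W_1=a\sum_{j<n}X_j+M_n'.
\end{equation}
By~\eqref{eq:walk}, $M$ and $M'$ are martingales started at $0$. Their increments $P_j\eps_j-\theta X_j$ and $P_j\eta_j-aX_j$ are at most $4$ in absolute value.

\begin{definition}
The \emph{failure time} is $\tau=\inf\{n\ge1: S_n\le0\text{ or }X_n<n^{-1/4}\}$.
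\end{definition}

The first lemma is deterministic and says that failure needs both a flip and a large fluctuation. The second says that these rarely occur together.

\begin{lemma}\label{lem:barrier}
If $\tau=n$, then $\eps_k=-1$ for some $k<n$, and $\min(M_n,M_n')\le-(n^{3/4}-7)/6$.
\end{lemma}

\begin{lemma}\label{lem:tail}
For $1\le k<n$ and $x\in\mathbb R$, we have $\P(\eps_k=-1,\ M_n\le-x)\le q\,e^{12-x/\sqrt n}$. The same bound holds for $M_n'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Take a union bound over $n$, over $k<n$ and over the two martingales. The lemmas, with $x=(n^{3/4}-7)/6$, give
\[
\P(S_n\le0\text{ for some }n)\le\P(\tau<\infty)\le q\cdot2e^{14}\sum_{n\ge1}n\,e^{-n^{1/4}/6}.
\]
The series converges and involves no parameter of the model. The bound on $\Rmaj(N,q)$ follows from~\eqref{eq:R}.
\end{proof}

\subsection{Proving Lemma~\ref{lem:barrier}}

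\begin{proof}
Without a flip before time $n$ we would have $S_n=n$ and $X_n=1$, so $\tau\ne n$. For the second claim, note that $X_j\ge j^{-1/4}$ for all $j<n=\tau$. Each of the two drift terms in~\eqref{eq:split} is therefore at least
\[
\frac78\sum_{j<n}j^{-1/4}\ge\frac78\int_1^nu^{-1/4}\,du=\frac76\big(n^{3/4}-1\big).
\]
On the other hand, one of the two left-hand sides in~\eqref{eq:split} is less than $n^{3/4}$. Indeed, either $S_n\le0$, or $X_n<n^{-1/4}$ and then
\[
W_n-W_1<n^{-1/4}w_n-w_1\le n^{-1/4}(w_n-w_1)<n^{3/4}.
\]
The corresponding martingale is at most $n^{3/4}-\frac76(n^{3/4}-1)=-(n^{3/4}-7)/6$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:tail}}

\begin{proof}
Condition on $\eps_k=-1$, an event of probability $q$. This event is independent of $\cF_k$ and belongs to $\cF_{k+1}$. Hence for $j\ne k$, the increment $d_j=M_{j+1}-M_j$ still has mean zero given $\cF_j$. Let $\lambda=n^{-1/2}$. Since $|d_j|\le4$, convexity gives
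\[
e^{-\lambda d_j}\le\cosh(4\lambda)-\tfrac14d_j\sinh(4\lambda).
\]
For $j\ne k$, the mean of $e^{-\lambda d_j}$ given $\cF_j$ is thus at most $\cosh(4\lambda)\le e^{8\lambda^2}$. For $j=k$ we use $e^{-\lambda d_k}\le e^{4\lambda}$. Removing one factor at a time, we get
\[
\E\big[e^{-\lambda M_n}\mid\eps_k=-1\big]\le e^{8n\lambda^2+4\lambda}\le e^{12},
\]
and Markov's inequality gives the claim. The proof for $M'$ is identical.
\end{proof}

\end{document}
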